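# A short proof of the central limit theorem for differentially private Fréchet means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main limit theorem of Jiang, Chang and Hu (2026): the differentially private (DP) Fréchet mean is asymptotically normal on Hadamard manifolds and on homogeneous manifolds of positive curvature. First, we replace the local expansion of the privacy mechanism by a single tail bound, after which Taylor's formula and Slutsky's lemma give the theorem. Second, we show that the statement can fail when the sampling covariance is singular, and we determine exactly when it holds. Finally, we add a direct proof of the accompanying privacy guarantee. It covers every sample size on Hadamard manifolds and positively curved geodesic orbit spaces, and all large sample sizes on the remaining manifolds.

## 1 Introduction

Directions, shapes and covariance matrices are naturally recorded as points of a Riemannian manifold, and their location is commonly summarized by the Fréchet mean. When the records describe individuals, publishing this mean may disclose information about them. Differential privacy (Dwork et al., 2006) limits the disclosure by randomizing the published value. Confidence statements must then rest on the law of the randomized estimator.

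Several recent papers supply the ingredients. Reimherr et al. (2021) bounded the sensitivity of the sample Fréchet mean. Jiang et al. (2023) introduced the Riemannian Gaussian mechanism, and Jiang, Chang, Ding, Kong and Jiang (2026) introduced exponential-wrapped mechanisms. Jiang, Chang and Hu (2026), henceforth JCH, built an inference framework on these mechanisms. Its main result is their Theorem 4, a central limit theorem (CLT) for the released mean, from which their confidence regions follow.

We study a simpler route to that theorem. JCH describe their proof as combining an $M$-estimation expansion with a local expansion of the mechanism, which calls for estimates on exponential and logarithm maps and on curvature remainders. The details are in their supplement, which was not available to us, so our comparison is with this description.

Our proof expands only the estimating equation. The privacy noise has scale $n^{-1}$ and the sampling error has scale $n^{-1/2}$, so it suffices to show that the noise is rarely larger than $n^{-3/4}$. This needs only a finite total volume and a lower bound on the volume of small balls. We need no limit law for the noise, no comparison of tangent spaces and no curvature remainder. The complete argument, including the nonprivate CLT, is in Appendix A.

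The argument gives the normalization of JCH whenever the sampling covariance is nonsingular. Their statement omits this condition, and we show by example that it cannot simply be dropped. A separate result gives a necessary and sufficient condition in the singular case, so every instance in which their conclusion holds is covered.

We also revisit their privacy guarantee (JCH, Theorem 1), on which the CLT does not depend. Here our result is partial. For a homogeneous manifold that is not a geodesic orbit space, we obtain the stated budget only for large $n$, and otherwise lose a factor $\sqrt{\pi/2}$.

The ideas we use have well-known sources. Consistency and linearization of the sample mean follow Bhattacharya and Patrangenaru (2003, 2005). That a private estimator inherits a limit law when its noise is of smaller order goes back to Smith (2011), and Reimherr et al. (2021, Theorem 3) showed that their manifold Laplace noise has order $n^{-1}$. Our tail bound is the utility bound of McSherry and Talwar (2007). The singular case uses a Laplace approximation of the kind applied to the exponential mechanism by Awan et al. (2019). In the privacy proof, the Lipschitz bound on a Gaussian quantile is modelled on Bakry and Ledoux (1996). The comparison step is Slepian's interpolation, as extended to non-Gaussian variables by Nourdin et al. (2014).

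Section 2 fixes the setting, Section 3 states the results, and Section 4 concludes. The appendices contain all proofs, none of which uses a result of JCH.

## 2 Preliminaries

### 2.1 Basic Settings

Let $\mathcal M$ be a smooth, connected, complete Riemannian manifold of dimension $d$, with distance $\rho$, volume measure $\nu$ and injectivity radius $\operatorname{inj}\mathcal M$. Closed balls are written $B(x,r)$. The map $\log_x$ is defined off the cut locus of $x$, which is a $\nu$-null set. The function $\rho^2$ is smooth on $\{(x,y):\rho(x,y)<\operatorname{inj}\mathcal M\}$. Tangent spaces are identified with $\mathbb R^d$ by orthonormal bases.

Throughout, $\mathcal M$ belongs to one of two classes.

- A *Hadamard manifold* is simply connected with nonpositive sectional curvature. Here $\operatorname{inj}\mathcal M=\infty$.
- A *homogeneous manifold of positive curvature* has $d\ge2$, a transitive isometry group and positive sectional curvature. Its curvature is bounded away from zero, so it is compact by the Bonnet–Myers theorem.

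We write $G\sim\mathcal N(0,I_d)$ and $\xi\sim\mathcal N(0,1)$ for auxiliary Gaussian variables, $\Phi$ for the distribution function of $\xi$, and $\rightsquigarrow$ for convergence in law.

### 2.2 Fréchet Mean on a Riemannian Manifold

**Definition 1.** For i.i.d. points $X,X_1,\dots,X_n$ of $\mathcal M$, put
$$F(p)=\mathbb E\rho^2(p,X),\qquad \hat F_n(p)=\frac1n\sum_{i=1}^n\rho^2(p,X_i).$$
Their minimizers $\eta$ and $\hat\eta_n$ are the population and sample Fréchet means, and $V=F(\eta)$ is the Fréchet variance.

**Assumption 1.** The law of $X$ is supported in $B=B(m_0,r)$, where
$$0<2r<\min\{\operatorname{inj}\mathcal M,\ \pi/(2\sqrt\kappa)\}.$$
Here $\kappa$ bounds the sectional curvature from above, and the second entry is $\infty$ if $\kappa\le0$.

Under Assumption 1, every probability measure supported in $B$ has a unique Fréchet mean, and this mean lies in $B$ (Afsari, 2011, Theorem 2.1). This applies to both $\eta$ and $\hat\eta_n$.

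**Remark 1.** JCH take $B$ to be convex but display only the curvature bound. Convexity, in the usual sense that includes uniqueness of minimizing geodesics, implies the bound involving $\operatorname{inj}\mathcal M$. Indeed, if $\operatorname{inj}\mathcal M\le2r<\pi/\sqrt\kappa$, Klingenberg's lemma gives a closed geodesic of length $2\operatorname{inj}\mathcal M$. By homogeneity we may take it through $m_0$. Its points at arclength $\pm\frac12\operatorname{inj}\mathcal M$ from $m_0$ lie in $B$ and are joined by two minimizing arcs. The same bound is a hypothesis of the sensitivity theorem that JCH invoke.

### 2.3 Differential Privacy

We use Gaussian differential privacy (GDP; Dong et al., 2022) in the form adopted by Jiang et al. (2023).

**Definition 2.** A mechanism $\mathbb M$ is $\mu$-GDP if
$$\mathbb P\{\mathbb M(D')\in A\}-e^\epsilon\,\mathbb P\{\mathbb M(D)\in A\}\le\delta_\mu(\epsilon):=\Phi\Big(-\frac\epsilon\mu+\frac\mu2\Big)-e^\epsilon\Phi\Big(-\frac\epsilon\mu-\frac\mu2\Big)$$
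for all $\epsilon\ge0$, all Borel sets $A$, and all $D,D'\in B^n$ that differ in one entry.

Under Assumption 1, the sample Fréchet means of two such data sets are at distance at most
$$\Delta_n=\frac{2\lambda r}{n},\qquad \lambda=\begin{cases}\tan(2r\sqrt\kappa)/(r\sqrt\kappa)-1,&\kappa>0,\\ 1,&\kappa\le0\end{cases}\tag{1}$$
(Reimherr et al., 2021, Theorem 2). The proof of the CLT uses only that $\Delta_n$ is a constant multiple of $1/n$.

## 3 Theoretical Results

We first recall the estimator and its privacy, and then turn to its limit law.

### 3.1 DP Estimation of the Fréchet Mean

On a homogeneous manifold of positive curvature, the Riemannian Gaussian law with center $x$ and scale $\sigma$ is
$$P_{x,\sigma}(dy)=Z(\sigma)^{-1}e^{-\rho^2(x,y)/(2\sigma^2)}\,\nu(dy).$$
By homogeneity, $Z(\sigma)$ does not depend on $x$.

> **Algorithm 1 (DP Fréchet mean; JCH).** Given $\hat\eta_n$ and a budget $\mu>0$, put $\sigma_n=\Delta_n/\mu$.
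>
> 1. In positive curvature, draw $\hat\eta_n^{\rm dp}$ from $P_{\hat\eta_n,\sigma_n}$.
> 2. On a Hadamard manifold, put $\hat\eta_n^{\rm dp}=\exp_{m_0}(\log_{m_0}\hat\eta_n+\sigma_nG)$, with $G$ independent of the data.

A *geodesic orbit space* is a manifold in which every geodesic is an orbit of a one-parameter group of isometries. Round spheres, the standard projective spaces and all normal homogeneous spaces are examples (see Kowalski and Vanhecke, 1991).

**Theorem 1 (Privacy).** *Under Assumption 1, Algorithm 1 is $\mu$-GDP in each of the following cases:*

1. *$\mathcal M$ is a Hadamard manifold;*
2. *$\mathcal M$ is a geodesic orbit space of positive curvature;*
3. *$\mathcal M$ is any homogeneous manifold of positive curvature and $\sigma_n\le\sigma_0$, where $\sigma_0>0$ depends only on $\mathcal M$.*

*In all remaining cases it is $\sqrt{\pi/2}\,\mu$-GDP.*

Case 1 is due to Jiang, Chang, Ding, Kong and Jiang (2026). The theorem is proved in Appendix C and is not used elsewhere.

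### 3.2 Consistency and asymptotic normality

Use the chart $\phi=\log_\eta$ in positive curvature and $\phi=\log_{m_0}$ on a Hadamard manifold. Write
$$\theta_0=\phi(\eta),\qquad\hat\theta_n=\phi(\hat\eta_n),\qquad\hat\theta_n^{\rm dp}=\phi(\hat\eta_n^{\rm dp}),$$
all of which are defined almost surely. With $\Psi(x;\theta)=\nabla_\theta\,\rho^2(x,\phi^{-1}(\theta))$, set
$$C=\operatorname{Cov}\Psi(X;\theta_0),\quad \Lambda=\mathbb E\,\partial_\theta\Psi(X;\theta_0),\quad \Sigma=\Lambda^{-1}C\Lambda^{-1},\quad \Gamma_n=\frac1n\Sigma+\sigma_n^2I_d .$$

**Assumption 2.** The matrix $\Lambda$ is invertible.

The moment conditions that JCH also impose hold automatically, since $\Psi(\cdot\,;\theta_0)$ and $\partial_\theta\Psi(\cdot\,;\theta_0)$ are bounded on $B$. The main result is the following.

**Theorem 2 (Asymptotic Normality; JCH, Theorem 4).** *Let $\mathcal M$ be a Hadamard manifold or any homogeneous manifold of positive curvature, and fix $\mu>0$. Under Assumptions 1 and 2,*
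$$\sqrt n\,(\hat\theta_n^{\rm dp}-\theta_0)\rightsquigarrow\mathcal N(0,\Sigma).\tag{2}$$
*If $C$ is nonsingular, then*
$$\Gamma_n^{-1/2}(\hat\theta_n^{\rm dp}-\theta_0)\rightsquigarrow\mathcal N(0,I_d).\tag{3}$$

The rate of convergence and the CLT for the private variance (JCH, Theorems 3 and 5) follow at once. The private variance is $\hat V_n^{\rm dp}=\hat F_n(\hat\eta_n^{\rm dp})+\tau_n\xi$, where $\tau_n=4r^2/(n\mu)$ and $\xi$ is independent noise.

**Corollary 1 (Consistency and Fréchet Variance).** *Under Assumptions 1 and 2, $\rho(\hat\eta_n^{\rm dp},\eta)=O_{\mathbb P}(n^{-1/2})$. If $\sigma_F^2:=\operatorname{var}\rho^2(X,\eta)>0$, then*
$$(\sigma_F^2/n+\tau_n^2)^{-1/2}(\hat V_n^{\rm dp}-V)\rightsquigarrow\mathcal N(0,1).$$

When $C$ is singular, $\Gamma_n^{-1/2}$ magnifies $\ker\Sigma$ by a factor of order $n$, which exposes second-order terms of the nonprivate mean. The next result shows that this is the only obstruction to (3). It also allows the budget to shrink with $n$.

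**Theorem 3 (Arbitrary Covariance).** *Let Assumptions 1 and 2 hold, and let $\mu$ be fixed or vary with $n$ so that $\sigma_n\to0$. Let $\Pi$ be the orthogonal projection onto $\ker\Sigma$. Then (3) holds if and only if*
$$\sigma_n^{-1}\,\Pi(\hat\theta_n-\theta_0)\to0\quad\text{in probability}.\tag{4}$$
*There is a two-point distribution on the hyperbolic plane that satisfies both assumptions and violates (4) for every fixed $\mu$.*

## 4 Concluding remarks

For a fixed budget and a nonsingular covariance, the shape of the privacy noise plays no part in the CLT. The proof applies to any mechanism that moves the sample mean by $o_{\mathbb P}(n^{-1/2})$. The term $\sigma_n^2I_d$ affects the limit only in degenerate directions or under a shrinking budget, and Theorem 3 treats both situations.

Our privacy argument has a limitation. It does not give the exact budget at large noise scales when some geodesics are not orbits of isometries. A short proof covering that case would be of interest.

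## Appendix A. Proof of the main theorem

**Proof of Theorem 2.**

*Step 1: the sample mean is consistent.* The functions $F$ and $\hat F_n$ are $4r$-Lipschitz on the compact set $B$. The strong law on a countable dense subset therefore gives $\sup_B|\hat F_n-F|\to0$ almost surely. Since $F(\hat\eta_n)\le F(\eta)+2\sup_B|\hat F_n-F|$, every limit point of $(\hat\eta_n)$ minimizes $F$. By uniqueness, $\hat\eta_n\to\eta$ almost surely.

*Step 2: the sample mean is asymptotically normal.* As $2r<\operatorname{inj}\mathcal M$, there is a closed ball $N$ about $\theta_0$ such that $\Psi$ is smooth near the compact set $B\times N$. Differentiating $F\circ\phi^{-1}$ at its minimum gives $\mathbb E\Psi(X;\theta_0)=0$. Hence $\bar\Psi_n=n^{-1}\sum_i\Psi(X_i;\theta_0)$ satisfies $\sqrt n\,\bar\Psi_n\rightsquigarrow\mathcal N(0,C)$.

Once $\hat\theta_n\in N$, the first-order condition for $\hat\eta_n$ and Taylor's formula give
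$$0=\frac1n\sum_i\Psi(X_i;\hat\theta_n)=\bar\Psi_n+H_n(\hat\theta_n-\theta_0),\qquad H_n=\frac1n\sum_i\partial_\theta\Psi(X_i;\theta_0)+O(|\hat\theta_n-\theta_0|).$$
By Step 1 and the strong law, $H_n\to\Lambda$. Therefore
$$\sqrt n\,(\hat\theta_n-\theta_0)\rightsquigarrow\mathcal N(0,\Sigma).\tag{5}$$

*Step 3: the noise is negligible.* On a Hadamard manifold, $\hat\theta_n^{\rm dp}-\hat\theta_n=\sigma_nG=O_{\mathbb P}(n^{-1})$.

In positive curvature, $Z(\sigma)\ge e^{-1/2}\nu(B(x,\sigma))\ge a\sigma^d$ for some $a>0$ and all $\sigma\le1$. Thus, for every center $x$ and every $t>0$,
$$P_{x,\sigma}\{y:\rho(x,y)>t\}\le\frac{\nu(\mathcal M)}{a\,\sigma^{d}}\,e^{-t^2/(2\sigma^2)}.\tag{6}$$
For $\sigma=\sigma_n$ and $t=n^{-3/4}$, the right side is $O(n^de^{-a'\sqrt n})$ with $a'>0$. So $\rho(\hat\eta_n^{\rm dp},\hat\eta_n)\le n^{-3/4}$ with probability tending to one. Both points converge to $\eta$ in probability, and $\phi$ is Lipschitz near $\eta$.

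In both cases, then, $\hat\theta_n^{\rm dp}-\hat\theta_n=o_{\mathbb P}(n^{-1/2})$. Slutsky's lemma turns (5) into (2). If $C$ is nonsingular, then $(n\Gamma_n)^{-1/2}\to\Sigma^{-1/2}$, and (3) follows. ∎

**Proof of Corollary 1.** The rate follows from (2), because $\phi^{-1}$ is Lipschitz near $\theta_0$. By Taylor's formula,
$$\hat F_n(\hat\eta_n^{\rm dp})-\hat F_n(\eta)=\bar\Psi_n^\top(\hat\theta_n^{\rm dp}-\theta_0)+O_{\mathbb P}(n^{-1})=O_{\mathbb P}(n^{-1}).$$
Since $\tau_n=O(n^{-1})$, the claim reduces to the classical CLT for $\hat F_n(\eta)$. ∎

## Appendix B. Proof of Theorem 3

*The noise is approximately Gaussian.* Put $W_n=(\hat\theta_n^{\rm dp}-\hat\theta_n)/\sigma_n$. We claim that, almost surely, its law given the data tends to $\mathcal N(0,I_d)$ in total variation. On a Hadamard manifold, $W_n=G$.

In positive curvature, fix a data sequence with $\hat\eta_n\to\eta$. Let $U$ be a small open ball about $\eta$ on which $\phi$ is 2-Lipschitz and the volume density $J$ of the chart is at most 2. By (6), $\hat\eta_n^{\rm dp}\in U$ with probability tending to one. Given this event, $W_n$ has density proportional to
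$$q_n(z)=\exp\Big\{-\frac{\rho^2\big(\hat\eta_n,\phi^{-1}(\hat\theta_n+\sigma_nz)\big)}{2\sigma_n^2}\Big\}\,J(\hat\theta_n+\sigma_nz)\,\mathbf 1\{\hat\theta_n+\sigma_nz\in\phi(U)\}.$$
In normal coordinates the metric tensor is continuous and equals $I_d$ at the origin. Hence $q_n(z)\to e^{-|z|^2/2}$ for each $z$. Also $q_n(z)\le2e^{-|z|^2/8}$ once $\hat\eta_n\in U$. Dominated convergence proves the claim.

*The criterion.* By the claim, (3) is equivalent to
$$T_n:=\Gamma_n^{-1/2}(\hat\theta_n-\theta_0+\sigma_nG)\rightsquigarrow\mathcal N(0,I_d),$$
with $G$ independent of the data. The vector $\Pi T_n=\sigma_n^{-1}\Pi(\hat\theta_n-\theta_0)+\Pi G$ is a sum of independent terms. If (3) holds, dividing characteristic functions shows that the first term tends to zero. This is (4).

Conversely, (4) gives $T_n=A_n\sqrt n(\hat\theta_n-\theta_0)+R_nG+o_{\mathbb P}(1)$, where
$$A_n=(n\Gamma_n)^{-1/2}(I_d-\Pi),\qquad R_n=\sigma_n\Gamma_n^{-1/2}.$$
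Diagonalizing $\Sigma$ shows that these symmetric matrices are bounded and satisfy $A_n\Sigma A_n+R_n^2=I_d$. Every subsequence has a further subsequence along which both converge. Along it, (5) and independence give $T_n\rightsquigarrow\mathcal N(0,I_d)$.

*The example.* In the hyperbolic plane, let $\gamma$ be a unit-speed geodesic whose closest point to $m_0$ is $\gamma(0)$, at distance 1. Take $r=2$ and $X_i=\gamma(\varepsilon_i)$, with independent uniform signs $\varepsilon_i$. Squared distance has positive definite Hessian on a Hadamard manifold, so Assumption 2 holds. The first-order conditions give $\eta=\gamma(0)$ and $\hat\eta_n=\gamma(\bar\varepsilon_n)$, where $\bar\varepsilon_n$ is the average sign.

Let $e_1=\log_{m_0}\gamma(0)$ and $\ell=\rho(m_0,\gamma(s))$. The formulas for a hyperbolic right triangle give
$$\cosh\ell=\cosh 1\,\cosh s,\qquad\langle\phi(\gamma(s)),e_1\rangle=\tanh(1)\,\ell\coth\ell=1+\beta s^2+O(s^4).$$
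Here $\beta>0$, because $\ell\coth\ell$ has positive derivative. Thus $n\langle\hat\theta_n-\theta_0,e_1\rangle\rightsquigarrow\beta\chi_1^2$. By (5), $e_1\in\ker\Sigma$. Since $n\sigma_n$ is constant, (4) fails. ∎

## Appendix C. Proof of Theorem 1

The comparison theorems used below are standard; see Petersen (2016).

*Case 1.* On a Hadamard manifold, $\log_{m_0}$ is 1-Lipschitz. By (1), $\log_{m_0}\hat\eta_n$ has Euclidean sensitivity at most $\Delta_n$. Adding $\sigma_nG$ is therefore $\mu$-GDP (Dong et al., 2022), and applying $\exp_{m_0}$ preserves this.

From now on $\mathcal M$ has positive curvature, and $P_x=P_{x,\sigma}$ with $\sigma=\sigma_n$. For a unit vector $v\in T_x\mathcal M$, let $\gamma(t)=\exp_x(\sigma tv)$, and let $p_t$ be the density of $P_{\gamma(t)}$. For each $t$ and almost every $y$, the score
$$s_t(y)=\partial_t\log p_t(y)=\sigma^{-2}\langle\log_{\gamma(t)}y,\dot\gamma(t)\rangle$$
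exists. Put $S_v=s_0(Y)$ with $Y\sim P_x$. This variable is bounded. Since $p_t(y)$ is Lipschitz in $t$ uniformly in $y$, dominated convergence gives
$$\frac{d}{dt}\Big|_{t=0}P_{\gamma(t)}(A)=\mathbb E[S_v\mathbf 1_A(Y)].\tag{7}$$
In particular, $\mathbb ES_v=0$.

**Lemma 1.** *Let $L\ge1$, and suppose that*
$$\mathbb E(S_v/L-c)_+\le\mathbb E(\xi-c)_+\tag{8}$$
*for all unit tangent vectors $v$ and all $c\ge0$. Then Algorithm 1 is $L\mu$-GDP.*

*Proof.* Since $S_{-v}=-S_v$ and $\mathbb ES_v=0$, the identity $u_+=u+(-u)_+$ extends (8) to $c<0$. The laws $P_x$ have the same null sets, so we need only consider sets with $0<P_x(A)<1$. For $c=-\Phi^{-1}(P_x(A))$,
$$\mathbb E[(S_v/L)\mathbf 1_A(Y)]\le\mathbb E(S_v/L-c)_++cP_x(A)\le\mathbb E(\xi-c)_++c\,\mathbb P(\xi>c)=\Phi'(c).$$
By (7), the function $x\mapsto\Phi^{-1}(P_x(A))$ has derivative at most $L/\sigma$ along every unit-speed geodesic. By (1), its values at the means of two neighbouring data sets differ by at most $m=L\mu$. Finally, $\Phi(z+m)-e^\epsilon\Phi(z)$ is largest at $z=-\epsilon/m-m/2$, where it equals $\delta_m(\epsilon)$. ∎

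In nonnegative curvature, Toponogov's theorem states that $t\mapsto\rho^2(\gamma(t),y)-\sigma^2t^2$ is concave on each minimizing segment of $\gamma$, and hence on $\mathbb R$. As $Z(\sigma)$ does not depend on the center, $\log p_t(y)+t^2/2$ is convex in $t$. Thus, almost everywhere,
$$p_t\ge p_0\,e^{ts_0-t^2/2}\quad(t\in\mathbb R),\qquad s_t\ge s_0-t\quad(t\ge0).\tag{9}$$

*Case 2.* Write $S=S_v$. An isometry translates $\gamma$ by $t$, so the law of $s_t$ under $p_t$ does not depend on $t$. For smooth, nonnegative, nondecreasing $g$ and $t\ge0$, (9) gives
$$\mathbb Eg(S)=\int g(s_t)\,p_t\,d\nu\ge\mathbb E\big[g(S-t)\,e^{tS-t^2/2}\big].$$
Equality holds at $t=0$. Differentiating there yields
$$\mathbb E[Sg(S)]\le\mathbb Eg'(S).\tag{10}$$
Let $h$ be smooth, convex and nondecreasing, with bounded derivatives. Put $S_\alpha=S\sin\alpha+\xi\cos\alpha$ for $0\le\alpha\le\pi/2$, with $\xi$ independent of $S$. Then
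$$\frac d{d\alpha}\mathbb Eh(S_\alpha)=\cos\alpha\,\mathbb E[Sh'(S_\alpha)]-\sin\alpha\,\mathbb E[\xi h'(S_\alpha)]\le0.$$
Indeed, the first term is at most $\sin\alpha\cos\alpha\,\mathbb Eh''(S_\alpha)$ by (10), and the subtracted term equals this quantity by Gaussian integration by parts. Hence $\mathbb Eh(S)\le\mathbb Eh(\xi)$. Approximating $(\cdot-c)_+$ uniformly by such $h$ proves (8) with $L=1$.

*Case 3.* Let $J$ be the volume density in normal coordinates at $x$, extended by zero beyond the cut locus. Let $k>0$ bound the sectional curvature from below. Inside the cut locus, Bishop's inequality bounds $J(u)$ by $\{\sin(\sqrt k|u|)/(\sqrt k|u|)\}^{d-1}$. Together with the Taylor expansion of $J$, this gives, for all $u\in\mathbb R^d$,
$$0\le J(u)\le e^{-b|u|^2},\qquad J(u)=1-\tfrac16\operatorname{Ric}(u,u)+O(|u|^3),\tag{11}$$
where $b=(d-1)k/6$.

The vector $\sigma^{-1}\log_xY$ has density $J(\sigma z)/\mathbb EJ(\sigma G)$ with respect to the law of $G$. Taking $\xi=\langle G,v\rangle$, we see that (8) with $L=1$ is the inequality
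$$\operatorname{Cov}\big((\xi-c)_+,\,J(\sigma G)\big)\le0.\tag{12}$$
By (11), there is $c_0>0$ such that $\mathbb EJ(\sigma G)\ge e^{-bc_0^2\sigma^2}$ for small $\sigma$. If $c\ge c_0$, then $J(\sigma G)\le\mathbb EJ(\sigma G)$ on $\{\xi>c\}$, and (12) holds.

For $0\le c\le c_0$, we use (11) and the identity $\mathbb E[(\xi-c)_+(\xi^2-1)]=\Phi'(c)$. The covariance in (12) equals
$$-\tfrac16\sigma^2\operatorname{Ric}(v,v)\,\Phi'(c)+O(\sigma^3)\le-b\,\Phi'(c_0)\,\sigma^2+O(\sigma^3),$$
uniformly in $c$ and $v$. This is negative for small $\sigma$. By homogeneity, none of the constants depends on $x$.

*The remaining cases.* Integrating the first inequality in (9) gives $\mathbb Ee^{tS_v}\le e^{t^2/2}$ for all real $t$. Zhang (2026, Theorem 1) proves that any real random variable $S$ with this property satisfies $\mathbb Eh(S)\le\mathbb Eh(\sqrt{\pi/2}\,\xi)$ for every convex $h$ for which the expectations exist. So (8) holds with $L=\sqrt{\pi/2}$. ∎
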